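\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\uhat}{\hat{u}_{S_N}}
\newcommand{\swi}{\bar{\sigma}^{2}_{WI}}
\newcommand{\sai}{\bar{\sigma}^{2}_{AI}}

\title{On Bounding the Estimation Error in Automatic Algorithm Configuration
without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic algorithm configuration (AAC) selects parameters by their training
performance, so it needs error bounds that hold for all configurations at once.
The main theorem of Liu, Tang, Lei and Yao is such a bound for infinite
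configuration spaces with Lipschitz utilities. This paper gives a shorter,
self-contained proof. It tests a single randomly guessed configuration, and uses
no cover, no union bound and no implicit inequality for the error. The original
bound is recovered, with the same constants, throughout the range in which the
original argument applies. Two examples show that the printed statement can fail
outside that range, where the theorem proved here supplies a corrected bound. The
other two theorems of Liu et al.\ are obtained along the way in a few lines each.
\end{abstract}

\section{Introduction}

The performance of a solver for a hard problem often depends strongly on its
parameters. An AAC method runs candidate configurations on a finite training set,
possibly several times per instance with different random seeds, and returns one
that did well. This choice depends on the data. To trust it on new instances, one
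needs to bound the gap between true and training performance uniformly over the
configuration space.

Birattari~\cite{birattari} computed the variance of the training performance of a
fixed configuration, and showed that one run per instance is optimal when instances
are unlimited. Liu, Tang, Lei and Yao~\cite{liu} considered a fixed number of
instances and stated three theorems. The first says that an even allocation of runs
minimizes the variance. The second bounds the uniform estimation error on a finite
configuration space. The third, in which their analysis culminates and which we
call the main theorem, does so on a bounded subset of $\mathbb{R}^h$ under a
Lipschitz condition. Later, Balcan, Sandholm and Vitercik~\cite{balcan} obtained
bounds of a different kind through Rademacher complexity; see \cite{schede} for a
survey.

The proof of the main theorem in \cite{liu} quotes Bernstein's inequality and a
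bound on the covering number of a ball. It transfers the cover to the configuration
space and then to the utility functions, and takes a union bound. Finally it solves
an inequality involving both $\epsilon^2$ and $\ln\epsilon$, by a lemma whose proof
is omitted. We know of no other proof of this theorem. Recent proofs of comparable
bounds also use a cover and a union bound; see \cite[Appendix B.1]{wang} and
\cite{beck}.

This paper makes two contributions. The first and principal one is a simpler proof.
Guess a configuration at random without looking at the data. Like any fixed
configuration, the guess is unlikely to have a large error. But if \emph{some}
configuration has a large error, then with probability at least $t^h$ the guess has
nearly as large an error, where $t$ is a scale of our choice. Comparing these two
facts (Lemma~\ref{lem:guess}) and substituting one value of $t$ proves the main
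theorem (Theorem~\ref{thm:infinite}).

The second contribution is a correction. The statement printed in
\cite{liu}\footnote{References to the statements and proofs of \cite{liu} are to
its arXiv version.} omits two conditions on which its proof depends, and it is
false if either is dropped (Section~\ref{sec:examples}). Theorem~\ref{thm:infinite}
has exactly the printed hypotheses. Its bound equals the printed one when the two
conditions hold, and remains valid when they do not. For completeness we also prove
the other two theorems, keeping the numbering of \cite{liu}.

Several ingredients are borrowed. Shrinking a convex body towards a point, so as to
retain a known fraction of its volume, is the device used by Blum and
Kalai~\cite{blum} for universal portfolios. Averaging over a data-independent
distribution in place of a union bound is the idea behind PAC-Bayesian
bounds~\cite{mcallester}, and estimating an exceedance probability from the volume
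of the exceedance set is familiar for random fields~\cite{aldous}. Our one-sided
choice of the guess is in the spirit of bracketing~\cite{vdv}. The proof of
Lemma~\ref{lem:tail} is the textbook proof of Bernstein's inequality (see
\cite{blm}), written out so that no step rests on a citation.

\section{Algorithm Configuration Problem}

We use the model of \cite{liu}. Let $\bTheta$ be a nonempty set of configurations.
Running $\theta\in\bTheta$ on an instance $z$ with a seed $v$ yields a utility
$f_\theta(z,v)$. The functions $f_\theta$ are measurable and take values in a common
interval of length $C>0$. Instances follow a distribution $\mathcal{D}$, and seeds
independently follow a distribution $\mathcal{G}$.

\begin{definition}[True Performance and Variances]
Let $u_z(\theta)$ and $\sigma_z^2(\theta)$ be the mean and the variance of
$f_\theta(z,v)$ over $v\sim\mathcal{G}$. With $z\sim\mathcal{D}$, the true
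performance, the within-instance variance and the across-instance variance are
\[
u(\theta)=\ebb[u_z(\theta)],\qquad
\swi(\theta)=\ebb[\sigma_z^2(\theta)],\qquad
\sai(\theta)=\mathrm{Var}[u_z(\theta)].
\]
\end{definition}

\begin{definition}[Estimator and Estimation Error]
Fix integers $n_1,\dots,n_K\geq0$ with sum $N\geq1$. The sample $S_N$ consists of
instances $z_i\sim\mathcal{D}$ and seeds $v_{i,j}\sim\mathcal{G}$, for
$1\leq i\leq K$ and $1\leq j\leq n_i$, all independent. The training performance
and the estimation error are
\[
\uhat(\theta)=\frac1N\sum_{i=1}^K\sum_{j=1}^{n_i}f_\theta(z_i,v_{i,j}),
\qquad
\Delta(\theta)=u(\theta)-\uhat(\theta).
\]
\end{definition}

Throughout, we write
\[
n=\max_i n_i,\qquad
\tau_\theta^2=\swi(\theta)+\frac{\sum_i n_i^2}{N}\,\sai(\theta),\qquad
\tau^2=\sup_{\theta\in\bTheta}\tau_\theta^2 .
\]

\section{Universal Best Performance Estimator}

Runs on the same instance are dependent. As in \cite{liu}, we therefore group the
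runs by instance.

\begin{lemma}\label{lem:var}
Fix $\theta$ and let $X_i=\sum_{j=1}^{n_i}[u(\theta)-f_\theta(z_i,v_{i,j})]$, so
that $N\Delta(\theta)=\sum_iX_i$. The $X_i$ are independent and centered,
$|X_i|\leq nC$, and $\sum_i\ebb[X_i^2]=N\tau_\theta^2$.
\end{lemma}

\begin{proof}
Different $X_i$ depend on disjoint parts of the sample, and each summand of $X_i$
is centered and at most $C$ in absolute value. Given $z_i$, the variable $X_i$ has
mean $n_i[u(\theta)-u_{z_i}(\theta)]$ and variance $n_i\sigma^2_{z_i}(\theta)$. By
the law of total variance, $\ebb[X_i^2]=n_i\swi(\theta)+n_i^2\sai(\theta)$. Now sum
over $i$.
\end{proof}

\begin{theorem}\label{thm:best}
For every allocation $(n_1,\dots,n_K)$, the estimator $\uhat(\theta)$ is unbiased.
For given $N$ and $K$, an allocation with all
$n_i\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ minimizes its variance, for every
$\theta$.
\end{theorem}

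\begin{proof}
By Lemma~\ref{lem:var}, the estimator is unbiased with variance $\tau_\theta^2/N$,
so it suffices to minimize $\sum_in_i^2$. Put $q=\lfloor N/K\rfloor$. Since
$\sum_in_i=N$, this sum differs by a constant from $\sum_i(n_i-q)(n_i-q-1)$. Each
term here is a product of consecutive integers, hence nonnegative, and every term
vanishes for the stated allocation.
\end{proof}

\section{Bounds on Estimation Error}

Both uniform bounds start from a tail bound for a single configuration.

\begin{lemma}\label{lem:tail}
For every $\theta\in\bTheta$ and $a>0$,
\[
\Prob\{\Delta(\theta)>a\}\leq\exp\Big(-\frac{Na^2}{2\tau^2+2nCa/3}\Big).
\]
\end{lemma}

\begin{proof}
If $\tau=0$, then $\Delta(\theta)=0$ almost surely. Otherwise put $D=\tau^2+nCa/3$
and $\lambda=a/D$. For $y=\lambda X_i$ we have $|y|/3\leq1-\tau^2/D$. Since
$(k+2)!\geq2\cdot3^k$,
\[
e^y\leq1+y+\frac{y^2}{2}\sum_{k\geq0}\Big(\frac{|y|}{3}\Big)^k
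\leq1+y+\frac{Dy^2}{2\tau^2}.
\]
Lemma~\ref{lem:var} now gives
\[
\ebb\big[e^{\lambda N\Delta(\theta)}\big]
\leq\prod_i\Big(1+\frac{D\lambda^2\,\ebb[X_i^2]}{2\tau^2}\Big)
\leq e^{ND\lambda^2/2}.
\]
By Markov's inequality, the probability is at most
$e^{ND\lambda^2/2-N\lambda a}=e^{-Na^2/(2D)}$.
\end{proof}

\subsection{On Finite Configuration Spaces}

The following bound is not needed for the main theorem.

\begin{theorem}\label{thm:finite}
Let $|\bTheta|=m<\infty$ and $0<\delta<1$. With probability at least $1-\delta$,
\[
\sup_{\theta\in\bTheta}\Delta(\theta)
\leq\frac{2nC\ln(m/\delta)}{3N}+\sqrt{\frac{2\tau^2\ln(m/\delta)}{N}}.
\]
\end{theorem}

\begin{proof}
Call the two terms $b$ and $c$, and let $a=b+c$. Then
$Na^2\geq N(c^2+ab)=(2\tau^2+2nCa/3)\ln(m/\delta)$. By Lemma~\ref{lem:tail}, each
of the $m$ events $\{\Delta(\theta)>a\}$ has probability at most $\delta/m$.
\end{proof}

\subsection{On Infinite Configuration Spaces}

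We make the same assumption as \cite{liu}. Here $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{ass}
There are $R,L>0$ such that
\begin{enumerate}
\item[(a)] $\bTheta\subseteq B_R=\{w\in\mathbb{R}^h:\|w\|\leq R\}$;
\item[(b)] $|f_\theta(z,v)-f_{\theta'}(z,v)|\leq L\|\theta-\theta'\|$ for all
$\theta,\theta'\in\bTheta$ and all $z,v$.
\end{enumerate}
\end{assumption}

The next lemma passes from one configuration to all of them.

\begin{lemma}[Random Guess]\label{lem:guess}
Let Assumption~\ref{ass} hold, and suppose that $\Prob\{\Delta(\theta)>a\}\leq p$
for every $\theta\in\bTheta$. Then for $0<t\leq1$,
\[
\Prob\Big\{\sup_{\theta\in\bTheta}\Delta(\theta)>a+4tLR\Big\}\leq t^{-h}p .
\]
\end{lemma}

\begin{proof}
Call this event $E$. As $\Delta$ is continuous in $\theta$, the event $E$ is the
increasing union of the corresponding events for the initial segments of a dense
sequence in $\bTheta$. So we may assume that $\bTheta$ is finite. List its elements
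in nonincreasing order of $u$.

Draw $w$ uniformly from $B_R$, independently of $S_N$. Let the guess $g$ be the
first configuration in the list within distance $2tR$ of $w$, or the head of the
list if there is none. Since $g$ is independent of $S_N$, we have
$\Prob\{\Delta(g)>a\}\leq p$.

Now fix a sample in $E$, and a $\theta$ with $\Delta(\theta)>a+4tLR$. The ball
$(1-t)\theta+tB_R$ lies inside $B_R$, so it contains $w$ with probability $t^h$.
When it does, $w-\theta\in t(B_R-\theta)$, and so $\|w-\theta\|\leq2tR$. Thus
$\theta$ was eligible as the guess, which gives $u(g)\geq u(\theta)$ and
$\|g-\theta\|\leq4tR$. Because $\uhat$ is $L$-Lipschitz,
\[
\Delta(g)=u(g)-\uhat(g)\geq u(\theta)-\uhat(\theta)-4tLR>a .
\]
Averaging over the sample yields $t^h\,\Prob(E)\leq\Prob\{\Delta(g)>a\}\leq p$.
\end{proof}

The main theorem follows by substitution. Write $\ln_+y=\max\{\ln y,0\}$.

\begin{theorem}\label{thm:infinite}
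Let Assumption~\ref{ass} hold with $h\ln(12LR)\geq1$, and let $0<\delta<1$. Put
\[
A=8\tau^2+\frac{4nC}{3},\qquad
T=h\ln(12LR)+\ln\frac1\delta+\frac h2\ln_+\frac NA,\qquad
\epsilon=\sqrt{\frac{AT}{N}} .
\]
With probability at least $1-\delta$,
\[
\sup_{\theta\in\bTheta}\,[u(\theta)-\uhat(\theta)]\leq\max\{\epsilon,\epsilon^2\}.
\]
\end{theorem}

\begin{proof}
Let $x=\max\{\epsilon,\epsilon^2\}$. Both $x$ and $x^2$ are at least $\epsilon^2$,
so Lemma~\ref{lem:tail} gives, for every $\theta$,
\[
\Prob\{\Delta(\theta)>x/2\}
\leq\exp\Big(-\frac{N}{8\tau^2/x^2+4nC/(3x)}\Big)
\leq e^{-N\epsilon^2/A}=e^{-T}.
\]
Take $t=\min\{1,\sqrt{A/N}\}/(12LR)$, so that $t^{-h}e^{-T}=\delta$. The hypothesis
$h\ln(12LR)\geq1$ gives $t<1$ and $T\geq1$, whence
$4tLR\leq\frac13\sqrt{A/N}\leq x/2$. Apply Lemma~\ref{lem:guess} with $a=x/2$ and
$p=e^{-T}$.
\end{proof}

The bound printed in \cite[Theorem 3]{liu} is
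\[
\epsilon_0=\sqrt{\frac{AT_0}{N}},\qquad\text{where}\qquad
T_0=h\ln(12LR)+\ln\frac1\delta+\frac h2\ln\frac NA .
\]

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:infinite}, suppose that $N\geq A$, and
that $\epsilon_0\leq1$ or $C\leq1$. Then
$\sup_{\theta\in\bTheta}\Delta(\theta)\leq\epsilon_0$ with probability at least
$1-\delta$.
\end{corollary}

\begin{proof}
Since $N\geq A$, we have $\epsilon=\epsilon_0$. If $\epsilon_0\leq1$, the claim is
Theorem~\ref{thm:infinite}. Otherwise $\Delta(\theta)\leq C\leq1<\epsilon_0$ always.
\end{proof}

\subsection{Discussion}

First, Corollary~\ref{cor} covers the whole range of the original argument. That
argument begins by assuming $\epsilon_0\leq1$, and it ends by using the inequality
\[
\frac{N\epsilon_0^2}{A}+h\ln\epsilon_0\geq h\ln(12LR)+\ln\frac1\delta .
\]
The left side minus the right side equals $\frac h2\ln T_0$, so this inequality
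holds exactly when $T_0\geq1$. The two requirements together force
$A/N=\epsilon_0^2/T_0\leq1$. Hence the original argument needs both
$\epsilon_0\leq1$ and $N\geq A$.

Second, the only geometry left in the proof is the triangle inequality and the fact
that scaling by $t$ multiplies volume by $t^h$. Lemma~\ref{lem:guess} replaces the
covering bounds for the ball and for the function class
\cite[Lemmas 5 and 6]{liu}, together with the union bound. It also avoids passing
from a cover of $B_R$ to a cover of $\bTheta$. That step needs care when the centers
must lie in the set: at radius $R$, the interval $[-R,R]$ needs one center, while its
subset $\{-R,R\}$ needs two. Moreover, $t$ is chosen without reference to $\epsilon$,
so there is no implicit inequality to solve and \cite[Lemma 7]{liu} is not needed.

Third, the number $\max\{\epsilon,\epsilon^2\}$, like $\epsilon_0$, does not scale
with the unit of utility. A bound that does comes from the same lemmas. Under
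Assumption~\ref{ass} alone, fix $0<t\leq1$ and take the number $a$ from the proof of
Theorem~\ref{thm:finite}, with $t^{-h}$ in place of $m$. Lemma~\ref{lem:guess} with
$p=t^h\delta$ shows that, with probability at least $1-\delta$,
\[
\sup_{\theta\in\bTheta}\Delta(\theta)\leq
4tLR+\frac{2nC\ln(t^{-h}/\delta)}{3N}+\sqrt{\frac{2\tau^2\ln(t^{-h}/\delta)}{N}} .
\]

\section{Counterexamples}\label{sec:examples}

This section shows that neither condition of Corollary~\ref{cor} can be deleted. In
both examples $\bTheta=B_R$, the instances are real numbers, and $f_\theta(z,v)=z$.
Assumption~\ref{ass} then holds for all $L,R>0$.

\medskip\noindent
\textbf{Failure with $N<A$ and $\epsilon_0\leq1$.}
Let $N=K=1$ and let $z$ be uniform on $\{0,1\}$. Then $C=1$, $\tau^2=1/4$ and
$A=10/3$. Choose $h=4$ and $12LR=3/2$, so that $h\ln(12LR)>1$. For
\[
\delta=(3/2)^4(3/10)^2=729/1600
\]
we get $T_0=0$, and thus $\epsilon_0=0$. Yet $\Delta(\theta)=1/2$ with probability
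$1/2>\delta$.

\medskip\noindent
\textbf{Failure with $N\geq A$ and $\epsilon_0>1$.}
Let $N=K=100$ with all $n_i=1$. Let $z=0$ with probability $1/600$, and $z=50$
otherwise. Then $C=50$ and $\tau^2<2500/600$, so $200/3<A<100=N$. Choose $h=1$,
$12LR=e$ and $\delta=600^{-100}/e$. We get
\[
1<\epsilon_0^2<T_0<2+100\ln600+\tfrac12\ln\tfrac32<26^2 .
\]
Yet with probability $600^{-100}>\delta$ every training instance equals $0$, and
then $\Delta(\theta)=50\cdot599/600>49$.

\section{Conclusion}

The uniform error bound of Liu et al.\ follows from a tail bound for one
configuration and a single random guess. The proof keeps the original constants on
the range of the original argument, and gives a valid bound for all remaining values
of the parameters. Lemma~\ref{lem:guess} does not use independence within the
sample, so it also applies to other sampling schemes for which a tail bound for each
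fixed configuration is available.

\end{document}
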